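# Offline Policy Learning with Calibrated Weight Clipping: Minimax Adaptation to Unknown Overlap, Model Errors and Error Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight clipping stabilizes offline policy learning when some treatments are rarely observed. Liu, Qin, Liu, Chou and Pang (2026) bound the suboptimality of a clipped doubly robust learner over linear policies, assuming known propensity scores that are bounded away from zero. We remove both assumptions and sharpen the bound. Our learner receives arbitrary estimates of the propensity and reward functions. It is told nothing about the overlap, the size of the estimation errors, or the norms in which those errors are small. A single guarantee holds simultaneously for every overlap distribution and a broad family of error measures, including Hellinger, $L^k$ and uniform errors. A lower bound matches it up to universal constants when the reward error is measured in mean square, and for the whole family when the failure probability is at most $1/N$. With known propensities, the complexity factor improves from $Jp\log(NJ)$ to the optimal $Jp\log J$ and no longer multiplies the clipping bias.

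## 1. Introduction

Hospitals, online platforms and public agencies keep records of individual characteristics, past decisions and outcomes. Offline policy learning turns such records into a rule for future decisions. The usual approach estimates the value of every candidate rule by inverse propensity weighting or doubly robust (DR) scoring, and then maximizes the estimate. Rarely observed treatments receive large weights, so the maximizer may be selected by noise.

Liu et al. (2026) address this problem by dropping the DR correction wherever the weight exceeds a policy-dependent threshold. Their Theorem 1 concerns linear policies with $J$ treatments, $p$ covariates and $N$ observations. It bounds the suboptimality by a bias–variance expression for the worst-estimated policy, multiplied by a factor of order $\sqrt{Jp\log(NJ)+\log(1/\delta)}$. The propensities must be known and bounded below, and the bound does not improve when the reward model is accurate.

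In observational data the propensities are estimated, and choosing a threshold becomes harder. A large estimated weight may indicate poor overlap, or it may be a mistake of the propensity model. The best threshold depends on the overlap and on the errors of both models, none of which is known. We show that a learner can do as well without this information as with it.

### 1.1. Main Results and Contributions

(a) **A clipping rule without problem-dependent tuning.** We raise the threshold until the weights fail a one-sided calibration test or too few observations remain. A second step selects the ranges of weights in which the DR correction is used. Both choices are common to all policies, so the final optimization has a single level (Section 3).

(b) **A guarantee without known propensities or overlap.** Theorem 1 bounds the suboptimality simultaneously for all overlap distributions and all admissible error measures. True and estimated propensities may be zero.

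(c) **A matching lower bound.** Theorem 2 applies to the linear class itself, even when the learner is told the overlap distribution and the error measures. Corollary 1 states when the two bounds agree up to universal constants. Corollary 3 gives explicit rates under polynomial overlap.

(d) **A sharper bound in the original setting.** With known propensities, Corollary 2 removes $\log N$ from the complexity and removes the complexity factor from the bias.

(e) **Limits of adaptation.** Proposition 1 rules out two natural strengthenings of Theorem 1.

### 1.2. Related Work

*Offline policy learning.* Kitagawa and Tetenov (2018), Athey and Wager (2021) and Zhou et al. (2023) obtain root-$N$ guarantees under strict overlap. The latter two allow estimated models whose errors have a small product. Pessimistic methods require only that the comparator be covered (Jin et al. 2025, Gabbianelli et al. 2024), but these results use known propensities. Our bound, like that of Liu et al. (2026), involves the overlap of the whole class. Proposition 1 shows that the comparator's overlap cannot take its place when the propensity error is unknown.

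*Weight clipping and calibration.* Capping weights is studied by Ionides (2008), and switching to a reward model by Wang et al. (2017). Dorn (2025) gives error-rate conditions for valid inference with clipped DR estimators under polynomial overlap, together with a data-driven threshold. Van der Laan et al. (2024) calibrate inverse weights by isotonic regression and prove guarantees under positivity. Our test is a one-sided version of the balance condition they use. Our second step applies the selection principle of Goldenshluger and Lepski (2011); Su et al. (2020) use Lepski's method for off-policy evaluation.

*Lower bounds with black-box models.* We use the structure-agnostic viewpoint of Balakrishnan et al. (2023). Within it, Jin and Syrgkanis (2025) prove that the product of errors is optimal for treatment effects under strict overlap. Our random-sign construction follows these papers and Robins et al. (2009). Describing a minimax rate by a modulus goes back to Donoho and Liu (1991). Our contribution is one policy learner that attains the rate across overlap distributions and error measures, with sharp dependence on $J$, $p$ and $\delta$.

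## 2. Preliminaries on Offline Policy Learning

### 2.1. Offline Data and Working Models

We observe two independent folds, each containing $N$ i.i.d. copies of $(X,D,Y)$. Here $X\in\mathbb R^p$, $D\in[J]$ with $J\ge2$, and $Y=Y(D)$. Write
$$e(x,j)=\mathbb P(D=j\mid X=x),\qquad \mu(x,j)=\mathbb E[Y(j)\mid X=x].$$

**Assumption 1.** For every $j$, $Y(j)$ is independent of $D$ given $X$, and $Y(j)\in[0,1]$.

For rewards in $[0,M]$, rescale and multiply the bounds by $M$.

The learner also receives measurable working models: a probability vector $\hat e(x,\cdot)$ and a function $\hat\mu(x,j)\in[0,1]$. They may be fitted in any way on separate data, and we treat them as fixed. An *instance* consists of a distribution satisfying Assumption 1 and a pair of working models.

### 2.2. Policy Class and Performance Metric

Let $\mathcal G$ contain all policies $g(x)=\arg\max_j(x^\top\beta^j+\beta_0^j)$, with free slopes and intercepts and with ties given to the smallest index. Define
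$$\Psi(g)=\mathbb E\,\mu(X,g(X)),\qquad \mathcal L(\hat g)=\sup_{g\in\mathcal G}\Psi(g)-\Psi(\hat g).$$

For a function $f(x,j)$, put $f_g=f(X,g(X))$. Let $I_g=\mathbf 1\{D=g(X)\}$, $w_g=1/e_g$ and $\hat w_g=1/\hat e_g$, with $1/0=\infty$. For a function $F$ on $\mathcal G$, let $\|F\|=\sup_g|F(g)|$. Given $\delta\in(0,1)$, set
$$d=J(p+1)\log(2J),\qquad \epsilon^2=\frac{d+\log(1/\delta)}N,\qquad \epsilon_*^2=\epsilon^2+\frac{\log N}{N}.$$
The letter $C$ denotes universal constants that may change from line to line.

### 2.3. Measuring Overlap and Model Errors

**Definition 1 (Overlap Profile).** A random variable $W\in[1,\infty]$ is an *overlap profile* of an instance if $\mathbb P(w_g>t)\le\mathbb P(W>t)$ for all $g\in\mathcal G$ and $t\ge0$.

Every instance has a profile. Strict overlap at level $\eta$ corresponds to $W\equiv1/\eta$.

The relative propensity error and the reward error are
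$$u=\frac{|e-\hat e|}{e+\hat e}\quad(0/0=0),\qquad v=|\mu-\hat\mu|.$$

**Definition 2 (Admissible Loss).** A Borel function $\phi:(0,\infty)\times[0,1]\to[0,\infty]$ is *admissible* if $\phi(t,0)=0$, $\phi(t,a)$ is nondecreasing in $t$, and $c\,\phi(ct,a/c)\le\phi(t,a)$ for all $c\ge1$.

Write $\bar\phi(t,a)=t\phi(t,a)$ and $\bar\phi(0,a)=0$. The definition gives $\phi(t,\theta a)\le\theta\phi(t,a)$ for $0<\theta\le1$. In particular $\phi$ is nondecreasing in $a$, and
$$\bar\phi(t',a')\le\theta\,\bar\phi(t,a)\quad\text{whenever }0<t\le t',\ \ t'a'\le\theta ta,\ \ 0<\theta\le1.\tag{1}$$
The maximum $\phi\vee\psi$ of two admissible losses is admissible.

For admissible $\phi$ and $\psi$, let $\mathcal P(W,\phi,\psi)$ be the set of instances with profile $W$ that satisfy
$$\mathbb E\,\phi\big(e(X,D),u(X,D)\big)\le1,\qquad \mathbb E\,\psi\big(e(X,D),v(X,D)\big)\le1.\tag{2}$$
Errors are thus measured on the logged distribution, and the error radius is part of the loss. Each guarantee below implies the corresponding inequality in (2), where $k\ge1$.

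| Guarantee on a working model | Loss at $(t,a)$ |
|---|---|
| $\mathbb E\sum_j(\sqrt e-\sqrt{\hat e})^2\le h^2$ | $a^2/(2h^2)$ |
| $\mathbb E\sum_j\lvert e-\hat e\rvert^k\le h^k$ | $t^{k-1}a^k/h^k$ |
| $\lvert e-\hat e\rvert\le h$, including $h=0$ | $\infty\cdot\mathbf 1\{ta>h\}$ |
| $\mathbb E\,v(X,D)^k\le r^k$ | $a^k/r^k$ |
| $v\le r$ | $\infty\cdot\mathbf 1\{a>r\}$ |
| none | $0$ |

We write $\chi_r(t,a)=a^2/r^2$ for the squared loss.

**Definition 3 (Modulus).** Let
$$\Omega_W(\phi,\psi)=\sup\Big\{\mathbb E[ab]:\ \mathbb E\,\bar\phi(1/W,a)\le1,\ \ \mathbb E\,\bar\psi(1/W,b)\le1\Big\},$$
where $a,b\in[0,1]$ range over random variables jointly distributed with $W$.

For example, if $W\equiv1/\eta$ and $h,r,\epsilon\le\sqrt\eta$, then $\Omega_W(\chi_h,\chi_r)=hr/\eta$ and $\Omega_W(0,\chi_\epsilon)=\epsilon/\sqrt\eta$. These are the familiar DR bias and sampling error.

## 3. Calibrated Weight Clipping: Estimator and Algorithm

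Let $\mathbb P_1$ and $\mathbb P_2$ denote averages over the two folds. Let $\mathcal T=\{1,2,4,\dots\}$, and let $K\ge1$ be a sufficiently large universal constant.

### 3.1. A Calibration Test for the Clipping Threshold

For $s\le\tau$ in $\mathcal T$, define
$$\hat A(s)=\max_g\mathbb P_1\mathbf 1\{\hat w_g\ge s\},\qquad \hat B_\tau(s)=\max_g\mathbb P_1\big[I_g(\hat w_g\wedge\tau)\mathbf 1\{\hat w_g\ge s\}\big].$$
If $\hat e=e$, the population version of $\hat B_\tau(s)$ is at most that of $\hat A(s)$. A large ratio is therefore evidence that the weights are too large.

**Definition 4 (Calibrated Threshold).** A level $\tau\in\mathcal T$ *passes* if
$$\hat A(\tau)\ge K\tau\epsilon^2\qquad\text{and}\qquad \hat B_\tau(s)\le16\hat A(s)\ \text{ for all }s\in\mathcal T\text{ with }s\le\tau.$$
The threshold $\hat\tau$ is the smallest level that does not pass.

The first condition ensures that $\hat\tau\le N$. Define the clipped weight $y_g=\hat w_g\wedge\hat\tau$. Its *layer* $z_g$ is the largest element of $\mathcal T$ not exceeding $y_g$. The set of layers is $\mathcal Z=\mathcal T\cap[1,\hat\tau]$, and it has at most $2N$ subsets.

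### 3.2. Selecting the Layers to Correct

The DR correction helps only in layers where the reward error exceeds the noise. For $S\subseteq\mathcal Z$, let
$$\hat T_S(g)=\mathbb P_2\big[I_gy_g\mathbf 1\{z_g\in S\}(Y-\hat\mu_g)\big],\qquad \hat V_S=\max_g\mathbb P_2\big[I_gy_g^2\mathbf 1\{z_g\in S\}\big].$$
With $\max\emptyset=0$, define the widths
$$\hat s(S)=K\big(\epsilon_*\hat V_S^{1/2}+\epsilon_*^2\max S\big),\qquad \hat s_0=K\big(\epsilon\hat V_{\mathcal Z}^{1/2}+\epsilon^2\hat\tau\big),$$
and the criterion
$$\mathrm{crit}(S)=\hat s(S)+\max_{S'\subseteq\mathcal Z\setminus S}\big\{\|\hat T_{S'}\|-\hat s(S')\big\}.$$

### 3.3. The Policy Learning Algorithm

**Algorithm 1 (Calibrated Clipped Doubly Robust Learning).** The inputs are the data, $\hat e$, $\hat\mu$ and $\delta$.

1. Compute $\hat\tau$ on the first fold.
2. On the second fold, choose $S_1\subseteq\mathcal Z$ minimizing $\mathrm{crit}$.
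3. Set $\hat S=S_1$ if $\|\hat T_{\mathcal Z}-\hat T_{S_1}\|\le2\hat s_0$. Otherwise set $\hat S=\mathcal Z$.
4. Return a maximizer $\hat g\in\mathcal G$ of $\hat\Psi(g)=\mathbb P_2\hat\mu_g+\hat T_{\hat S}(g)$.

The algorithm solves $O(N)$ problems of the form $\max_g\sum_{i,j}c_{ij}\mathbf 1\{g(X_i)=j\}$, with coefficients that do not depend on $g$. These are Heaviside composite problems without a lower level. As in the statistical analysis of Liu et al. (2026), we assume that they are solved globally.

## 4. Statistical Properties

### 4.1. Upper and Lower Bounds

**Theorem 1.** There are universal constants $K$ and $C$ with the following property. For every instance, with probability at least $1-\delta$, the output of Algorithm 1 satisfies
$$\mathcal L(\hat g)\le C\Big[\epsilon+\min\big\{\Omega_W(0,\chi_\epsilon),\ \Omega_W(0,\chi_{\epsilon_*}\vee\psi)\big\}+\Omega_W(\phi,\psi)\Big]$$
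simultaneously for all $(W,\phi,\psi)$ such that the instance belongs to $\mathcal P(W,\phi,\psi)$.

The first term is the cost of sampling the covariates. The second is the effect of reward errors that are too small, or too rarely observed, to be detected. The third is the joint effect of the two model errors.

Let $\mathfrak R(W,\phi,\psi)$ be the infimum of all $R$ for which some learner has $\mathbb P(\mathcal L(\hat g)>R)\le\delta$ throughout $\mathcal P(W,\phi,\psi)$. This learner must output a member of $\mathcal G$. It may be randomized and may know $(W,\phi,\psi)$.

**Theorem 2.** Suppose that $W\ge4J$ almost surely, $\delta\le1/20$ and $\epsilon\le1$. For all admissible $\phi$ and $\psi$,
$$\mathfrak R(W,\phi,\psi)\ge C^{-1}\Big[\epsilon+\Omega_W(0,\chi_\epsilon\vee\psi)+\Omega_W(\phi,\psi)\Big].$$

Some restriction on $W$ is necessary. Because $\mathcal G$ contains the constant policies, every overlap profile satisfies $\mathbb E[1/W]\le1/J$.

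**Corollary 1.** Under the conditions of Theorem 2, Algorithm 1 attains $\mathfrak R(W,\phi,\psi)$ up to a universal constant, for every admissible $\phi$, in each of the following cases:

1. $\psi\le\chi_\epsilon$ or $\psi\ge\chi_\epsilon$ pointwise. This includes $\psi=0$ and $\psi=\chi_r$ for every $r>0$.
2. $\psi$ is any admissible loss and $\log N\le d+\log(1/\delta)$. This includes every $\delta\le1/N$.

In all remaining cases, the two bounds differ by a factor of at most $C\epsilon_*/\epsilon$.

### 4.2. Explicit Rates

We first return to the setting of Liu et al. (2026).

**Corollary 2.** If $\hat e=e$, then with probability at least $1-\delta$,
$$\mathcal L(\hat g)\le C\sup_{g\in\mathcal G}\ \inf_{t\ge0}\left\{\mathbb P(w_g>t)+\sqrt{\frac{(d+\log(1/\delta))\,\mathbb E[w_g\mathbf 1\{w_g\le t\}]}{N}}\right\}.$$

For comparison, their Theorem 1 contains the sample version of
$$\sqrt{J(p+1)\log(NJ^2)+\log(1/\delta)}\ \cdot\ \inf_{t\ge0}\left\{\mathbb P(w_g>t)+\sqrt{\frac{\mathbb E[w_g\mathbf 1\{w_g\le t\}]}N}\right\},$$
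evaluated at the random policy with the largest estimation error. When both bounds are read as worst cases over $\mathcal G$, Corollary 2 has no $\log N$ and no complexity factor on the clipped mass. For known propensities bounded below by $\eta\le1/(4J)$, and $\delta,\epsilon$ as in Theorem 2, our results identify the minimax rate as
$$\min\left\{1,\sqrt{\frac{Jp\log J+\log(1/\delta)}{\eta N}}\right\}.$$

**Corollary 3.** Let $\mathbb P(W>t)=\min\{1,(\Gamma/t)^q\}$ with $q>0$ and $\Gamma\ge4J$. Let $\delta\le1/20$ and $\epsilon,h,r\in(0,1]$. For $0<\alpha\le\beta\le1$, put
$$F_q(\alpha,\beta)=\begin{cases}\alpha\,\beta^{(q-1)/(q+1)},&q>1,\\ \alpha\sqrt{1+\log(\beta/\alpha)},&q=1,\\ \alpha^{2q/(q+1)},&q<1.\end{cases}$$
Then, with constants depending only on $q$ and $\Gamma$,
$$\mathfrak R(W,\chi_h,\chi_r)\asymp\epsilon+F_q(\epsilon\wedge r,1)+F_q(h\wedge r,h\vee r),$$
and Algorithm 1 attains this rate.

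Suppose that $h=r=N^{-\kappa}$ with $0<\kappa\le1/2$, and that $J,p,\delta$ are fixed. Root-$N$ suboptimality is then attainable exactly when $q>1$ and $\kappa\ge(q+1)/(4q)$. The usual $N^{-1/4}$ requirement is insufficient for every finite $q$.

### 4.3. Limits of Adaptation

One might want to measure the reward error under the covariate distribution instead of the logged distribution. One might also want the bound to involve only the comparator's overlap. A single example excludes both.

**Proposition 1.** Let $J=2$, $p=1$, and let $1/\eta\ge8$ be an integer. There are working models with the following property. For every $N$ and every learner, some instance with these models has a constant policy $g_0$ such that
$$\mathbb P\big(\Psi(g_0)-\Psi(\hat g)\ge1/20\big)\ge1/3,$$
and this instance satisfies one of the following:

1. $e=\hat e\ge\eta$;
2. $\mathbb E\sum_jv(X,j)^2\le\eta$, $\ \mathbb E\,u(X,D)^2\le3\eta$, and $e_{g_0}\ge1/2$.

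Take $\eta\asymp N^{-1/2}$ and a fixed $\delta<1/3$. A learner told which case holds has suboptimality $O(N^{-1/4})$, using Algorithm 1 in the first case and maximizing $\mathbb P_2\hat\mu_g$ in the second. No single learner is consistent over both, so adaptation to the unweighted reward error is impossible. The bound of Theorem 1 with $w_{g_0}$ in place of $W$ would also tend to zero in both cases. Hence no learner can satisfy that version against every comparator.

## 5. Concluding Remarks

A calibration test and a selection of layers let a clipped DR learner match one that knows the overlap and the accuracy of both working models. Two issues remain. For reward losses outside case 1 of Corollary 1, we do not determine how much of the additive $\log N$ in $N\epsilon_*^2$ is needed for adaptation. Our results are also purely statistical: they assume global optimization, and we have neither optimized the constants nor run numerical experiments.

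---

# Appendices

## A. Proofs of Statements in Section 4

### A.1. Proof of Theorem 1

Since $\mathcal L\le1$, we may assume that $K\epsilon^2\le1$. Level $1$ then passes, so $\hat\tau\ge2$.

**Additional notation.** Let $A$, $B_\tau$, $T_S$ and $V_S$ be the population versions of the hatted quantities, with $\hat\tau$ held fixed and maxima replaced by suprema. Put $\rho_g=e_gy_g$, and let $\nu_g$ be the measure with density $\rho_g$ with respect to the law of $X$. We write $\nu(f;H)=\int_Hf\,d\nu$. Then
$$T_S(g)=\nu_g(\mu_g-\hat\mu_g;\,z_g\in S),\qquad V_S=\sup_g\nu_g(y_g;\,z_g\in S).$$
Define
$$\mathcal B=\sup_g\mathbb E\big[|1-\rho_g|v_g\big],\qquad R_0=\epsilon V_{\mathcal Z}^{1/2}+\epsilon^2\hat\tau,$$
$$R(S)=\epsilon_*V_S^{1/2}+\epsilon_*^2\max S+\sup_g\nu_g(v_g;\,z_g\notin S).$$

Given a finite measure $\nu$ and a function $y\in(0,\infty]$, call $\int\bar\phi(1/y,a)\,d\nu$ the *$\phi$-cost* of $a$ under $(\nu,y)$. By (2), the $\phi$-cost of $u_g$ and the $\psi$-cost of $v_g$ under $(\mathbb P,w_g)$ are at most one.

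We use three lemmas, proved in Appendix B.

**Lemma 1.** Suppose that $c\ge1$ and $\nu(y>t)\le c\,\mathbb P(cW>t)$ for all $t\ge0$. If $a,b\in[0,1]$ have finite $\phi$-cost $\alpha$ and $\psi$-cost $\beta$ under $(\nu,y)$, then
$$\nu(ab)\le c^3(1\vee\alpha)(1\vee\beta)\,\Omega_W(\phi,\psi).$$

**Lemma 2.** With probability at least $1-\delta/2$ over the first fold, the following hold for every overlap profile $W$.

- (a) $\nu_g(y_g>t)\le520\,\mathbb P(520W>t)$ for all $g$ and all $t\ge0$.
- (b) $\hat\tau\epsilon^2\le4A(\hat\tau/2)\le16\,\mathbb P(W\ge\hat\tau/520)$.
- (c) Either $A(\hat\tau)\le4K\hat\tau\epsilon^2$, or some $g'$ has $\mathbb E[e_{g'};\rho_{g'}>2]>A(\hat\tau)/(2\hat\tau)$.

**Lemma 3.** Given the first fold, with probability at least $1-\delta/2$,
$$\|\hat\Psi-\Psi\|\le\mathcal B+C\epsilon+C\min\Big\{R_0,\ \min_{S\subseteq\mathcal Z}R(S)\Big\}.$$

Work on the intersection of these two events, which does not depend on $(W,\phi,\psi)$. Lemma 1 applies to $(\mathbb P,w_g)$ with $c=1$. By Lemma 2(a), it applies to $(\nu_g,y_g)$ and $(\nu_g,z_g)$ with $c=520$. We drop the subscript $W$ from $\Omega$.

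**Step 1: The bias.** Let $H_g=\{\hat w_g\ge\hat\tau,\ e_g\le1/\hat\tau\}$. We claim that
$$|1-\rho_g|\le2u_g+2\rho_gu_g\mathbf 1\{\rho_g>1\}+\mathbf 1_{H_g}.\tag{3}$$
If $\rho_g>1$, then $e_g>1/y_g\ge\hat e_g$, so $\rho_g-1\le\rho_g(e_g-\hat e_g)/e_g\le2\rho_gu_g$. If $\rho_g\le1$ and $\hat w_g<\hat\tau$, then $1-\rho_g=(\hat e_g-e_g)/\hat e_g\le2u_g$. The remaining points lie in $H_g$. This proves (3).

Multiply (3) by $v_g$ and take expectations. For the first term, Lemma 1 gives $\mathbb E[u_gv_g]\le\Omega(\phi,\psi)$.

For the second term, note that $1/y_g<e_g$ on $\{\rho_g>1\}$. The $\phi$-cost of $u_g\mathbf 1\{\rho_g>1\}$ under $(\nu_g,y_g)$ is therefore
$$\mathbb E\big[e_g\,\phi(1/y_g,u_g);\ \rho_g>1\big]\le1.$$
The same holds for $v_g\mathbf 1\{\rho_g>1\}$ and $\psi$. Hence $\nu_g(u_gv_g;\rho_g>1)\le C\Omega(\phi,\psi)$.

For the third term we use $\mathbb E[e_g;H_g]\le A(\hat\tau)/\hat\tau$ and the two alternatives in Lemma 2(c).

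Under the first alternative, $v_g\mathbf 1_{H_g}$ has $(\chi_\epsilon\vee\psi)$-cost at most $4K+1$ under $(\mathbb P,w_g)$. Thus $\mathbb E[v_g;H_g]\le C\Omega(0,\chi_\epsilon\vee\psi)$.

Under the second alternative, $u_{g'}>1/3$ and $e_{g'}>1/\hat\tau$ on $\{\rho_{g'}>2\}$. Condition (2) then implies
$$\phi(1/\hat\tau,1/3)\,A(\hat\tau)/\hat\tau\le2.$$
So $\mathbf 1_{H_g}/3$ has $\phi$-cost at most $2$ under $(\mathbb P,w_g)$, and $\mathbb E[v_g;H_g]\le6\Omega(\phi,\psi)$.

In either case,
$$\mathcal B\le C\big[\Omega(\phi,\psi)+\Omega(0,\chi_\epsilon\vee\psi)\big].\tag{4}$$

**Step 2: Correcting all layers.** By Lemma 2(b), after adding an independent randomization if necessary, $\{W\ge\hat\tau/520\}$ has a subevent of probability $\hat\tau\epsilon^2/520$. Its indicator $b$ satisfies $\mathbb E[b^2/W]\le\epsilon^2$. Hence $\hat\tau\epsilon^2\le520\,\Omega(0,\chi_\epsilon)$.

Next, $b=\epsilon^2y_g/R_0$ lies in $[0,1]$. Its $\chi_\epsilon$-cost under $(\nu_g,y_g)$ is $\epsilon^2\nu_g(y_g)/R_0^2\le1$. Lemma 1 gives $\epsilon^2V_{\mathcal Z}\le CR_0\Omega(0,\chi_\epsilon)$. Since $R_0^2\le2\epsilon^2V_{\mathcal Z}+2R_0\hat\tau\epsilon^2$, we obtain
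$$R_0\le C\,\Omega(0,\chi_\epsilon).\tag{5}$$

**Step 3: Correcting the right layers.** Put $\psi_*=\chi_{\epsilon_*}\vee\psi$, and fix any $L>3\cdot520^3\,\Omega(0,\psi_*)$. All costs in this step are taken under $(\nu_g,z_g)$. For $b\in[0,1]$,
$$\text{if the $\psi_*$-cost of $b$ is at most }2+\nu_g(b)/L,\ \text{ then }\nu_g(b)\le L.\tag{6}$$
Indeed, Lemma 1 gives $\nu_g(b)\le(2L+\nu_g(b))/3$.

Set $b_k=\epsilon_*^2k/L$ and
$$S^*=\big\{k\in\mathcal Z:\ b_k\le1\ \text{ and }\ \psi(1/k,b_k)\le b_k^2/\epsilon_*^2\big\}.$$
The function $b=b_{z_g}\mathbf 1\{z_g\in S^*\}$ has $\psi_*$-cost exactly $\nu_g(b)/L$. By (6) and $y_g\le2z_g$, we get $\epsilon_*^2V_{S^*}\le2L^2$. Also $\epsilon_*^2\max S^*\le L$.

It remains to control the layers outside $S^*$. We have $\nu_g(v_g;\rho_g<1/2)\le\mathcal B$, because $\rho_g\le1-\rho_g$ on that event. Let $v'=(v_g/4)\mathbf 1\{\rho_g\ge1/2\}$. Where $\rho_g\ge1/2$ we have $1/z_g\le4e_g$, and hence $\psi(1/z_g,v')\le\psi(e_g,v_g)$. So $v'$ has $\psi$-cost at most $2$. We split according to the size of $v'$.

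- The function $b=v'\mathbf 1\{v'\le b_{z_g}\}$ has $\chi_{\epsilon_*}$-cost at most $\nu_g(b)/L$. By (6), $\nu_g(b)\le L$.
- Suppose that $z_g=k\notin S^*$ and $v'>b_k$. Then $b_k<1$, and
$$\psi(1/k,v')\ge\frac{v'}{b_k}\,\psi(1/k,b_k)\ge\frac{v'b_k}{\epsilon_*^2}=\frac{kv'}L.$$
The $\nu_g$-integral of $v'$ over these points is therefore at most $L$ times its $\psi$-cost, hence at most $2L$.

Thus $\nu_g(v_g;z_g\notin S^*)\le\mathcal B+12L$ for every $g$. Letting $L$ decrease to its lower limit gives
$$\min_SR(S)\le\mathcal B+C\,\Omega(0,\chi_{\epsilon_*}\vee\psi).\tag{7}$$

Finally, $\mathcal L(\hat g)\le2\|\hat\Psi-\Psi\|$, and $\Omega(0,\chi_\epsilon\vee\psi)$ is at most each entry of the minimum in the theorem. Lemma 3 together with (4), (5) and (7) completes the proof. ∎

### A.2. Proof of Theorem 2

We prove the lower bound for each of the three terms separately. All rewards are Bernoulli.

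**Step 1: The covariate space.** Choose $k=\lfloor(p+1)/2\rfloor$ vertex-disjoint edges of a nondegenerate simplex in $\mathbb R^p$. Divide each edge into $J$ equal *segments*, giving $n=kJ$ segments. Divide each segment into $m$ equal *blocks*, and each block into two halves. Let $\xi\in[0,1)$ be the relative position of $X$ within its half. Unless stated otherwise, $X$ is uniform on a uniformly chosen block.

Any joint law of $(W,a,b)$ can be realized by Borel functions of the uniform variable $\xi$. Every instance below has $e(X,j)\ge1/W$ for all $j$, so $W$ is an overlap profile.

Let $\Sigma$ be the set of labelings $\sigma:[n]\to[J]$ that are permutations on each edge. Each $\sigma\in\Sigma$ is realized almost everywhere by a member of $\mathcal G$. To see this, parametrize an edge by $t$, and give the label of the segment with midpoint $t_i$ the score $2t_it-t_i^2$. The $2k$ endpoints are affinely independent, so these scores extend to affine functions on $\mathbb R^p$.

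Let $\pi_{ij}$ be the fraction of the length of segment $i$ on which a policy $g$ chooses $j$. Decision regions are convex, so $g$ is almost everywhere constant on all but at most $J$ blocks of each segment. Suppose that all blocks have equal mass and that $\mu(\cdot,j)$ has mean $\bar\mu_{ij}$ on every block of segment $i$. Then
$$\Big|\Psi(g)-\frac1n\sum_{i,j}\pi_{ij}\bar\mu_{ij}\Big|\le\frac Jm.\tag{8}$$

**Step 2: A testing bound.** Suppose that for every $m$ there are instances $P_\sigma$, $\sigma\in\Sigma$, in $\mathcal P(W,\phi,\psi)$ with common working models, such that:

- (8) applies, and $\bar\mu_{i\sigma(i)}-\bar\mu_{ij}\ge\gamma$ whenever $j\ne\sigma(i)$;
- the Kullback–Leibler divergence between any two single-observation laws is at most $\epsilon^2/192$.

We show that $\mathfrak R\ge\gamma/16$. Let $\pi$ correspond to the learner's output, and put $\Delta_\sigma=1-n^{-1}\sum_i\pi_{i\sigma(i)}$. By (8), $\mathcal L(\hat g)\ge\gamma\Delta_\sigma-J/m$.

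First suppose that $\log(1/\delta)\le d$, and draw $\sigma$ uniformly. Its mutual information with the data is at most $d/48\le n\log J/8$. For a fixed labeling of one edge, the number $U$ of agreements with a uniform permutation satisfies
$$\mathbb EJ^U\le\sum_{l=0}^J\binom Jl(J-1)^l\frac{(J-l)!}{J!}\le\exp(J-1).$$
By independence across edges and convexity, $\mathbb E_\sigma J^{n(1-\Delta_\sigma)}\le\exp(k(J-1))$ for every fixed $\pi$. Fact (S4) of Appendix C gives
$$\mathbb E[1-\Delta_\sigma]\le\frac18+\frac{J-1}{J\log J}\le\frac78.$$
Hence $\Delta_\sigma\ge1/16$ with probability at least $1/16>\delta$.

Now suppose that $\log(1/\delta)>d$. Take $\sigma,\sigma'$ that differ on every segment, so that $\Delta_\sigma+\Delta_{\sigma'}\ge1$. The divergence between the two sample laws is at most $\log(1/\delta)/48$. By (S5), under one of them the corresponding $\Delta$ is at least $1/2$ with probability at least $\delta^{1/48}/4>\delta$.

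In both cases, letting $m\to\infty$ proves the claim.

**Step 3: The term $\epsilon$.** Let $\xi_j$ be the $j$th binary digit of $\xi$. Set $e=\hat e=1/J$ and $\mu(\cdot,j)=\hat\mu(\cdot,j)=\xi_j$. On segment $i$, multiply the density of $X$ by $1+\theta(2\xi_{\sigma(i)}-1)$, where $\theta=\epsilon/40$. Both model errors vanish. The gap is $\gamma=\theta/2$, and the divergences are at most $8\theta^2\le\epsilon^2/192$. Step 2 gives $\mathfrak R\ge\epsilon/C$.

**Step 4: The term $\Omega_W(0,\chi_\epsilon\vee\psi)$.** Let $b$ be feasible for this modulus, and let $\theta\le1/4$ be a small universal constant. Set $e=\hat e$, with $e(\cdot,j)=1/W$ for $j<J$ and the remaining probability on $J$. On segment $i$, let
$$\mu(\cdot,j)=\tfrac12+\theta b\,\mathbf 1\{j=\sigma(i)\},\quad \hat\mu(\cdot,j)=\tfrac12\quad(j<J),\qquad \mu(\cdot,J)=\hat\mu(\cdot,J)=\tfrac12+\tfrac12\theta b.$$
At each point at most one treatment has a reward error. That error is at most $b$ and occurs at propensity $1/W$, so (2) holds. The gap is at least $\theta\,\mathbb Eb/2$, and the divergences are at most $C\theta^2\mathbb E[b^2/W]\le C\theta^2\epsilon^2$. Step 2 gives $\mathfrak R\ge\mathbb Eb/C$.

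**Step 5: The term $\Omega_W(\phi,\psi)$.** Let $(a,b)$ be feasible. Let $\zeta(X)\in\{-1,1\}$ take opposite values on the two halves of each block. Set
$$\hat\mu\equiv\tfrac12,\qquad \hat e(\cdot,1)=\frac2W,\qquad \hat e(\cdot,j)=\frac{1-2/W}{J-1}\ge\frac3W\quad(j\ge2).$$
For $\omega\in\{-1,1\}$, the true functions agree with the working models except that
$$e(\cdot,1)=\hat e(\cdot,1)+\frac{\zeta a}{2W},\qquad e(\cdot,2)=\hat e(\cdot,2)-\frac{\zeta a}{2W},\qquad \mu(\cdot,1)=\frac12+\frac{\omega\zeta b/4}{1+\zeta a/4}.$$
All propensities are at least $1/W$. For treatments 1 and 2 we have $eu\le a/(2W)$, and for treatment 1 we have $ev=b/(2W)$. By (1), condition (2) holds for every $\zeta$ and $\omega$.

The mean of $\mu(\cdot,1)$ on every block is $1/2-\omega\gamma$, where
$$\gamma=\mathbb E\frac{ab/16}{1-a^2/16}\ge\frac{\mathbb E[ab]}{16}.$$
Let $\bar\pi=n^{-1}\sum_i\pi_{i1}$. By (8), the suboptimality is at least $\gamma\bar\pi-J/m$ if $\omega=1$, and at least $\gamma(1-\bar\pi)-J/m$ if $\omega=-1$.

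Draw $\omega$ and the block signs independently and uniformly. Given $X$, the probabilities of $(D,Y)$ are affine in $\zeta(X)$, with intercepts that do not depend on $\omega$. With probability at least $1-2N^2/m$, the $2N$ covariates fall in distinct blocks. On that event the data are independent of $\omega$. The suboptimality is therefore at least $\gamma/2-J/m$ with probability at least $(1-2N^2/m)/2$, and the same holds for some fixed $\omega$ and $\zeta$. Letting $m\to\infty$ gives $\mathfrak R\ge\mathbb E[ab]/32$. ∎

### A.3. Proof of Corollary 1

If $\psi\le\chi_\epsilon$, the first entry of the minimum in Theorem 1 equals $\Omega_W(0,\chi_\epsilon\vee\psi)$. If $\psi\ge\chi_\epsilon$, the second entry does. In general, multiplying a feasible $b$ by $\epsilon/\epsilon_*$ shows that
$$\Omega_W(0,\chi_{\epsilon_*}\vee\psi)\le(\epsilon_*/\epsilon)\,\Omega_W(0,\chi_\epsilon\vee\psi).$$
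In case 2 we have $\epsilon_*\le\sqrt2\,\epsilon$. ∎

### A.4. Proof of Corollary 2

Let $L$ be the supremum in the statement. Since $w_g\ge1$, we have $L\ge\epsilon\wedge1$. We may therefore assume that $K\epsilon^2\le1$ and work on the events of Lemmas 2 and 3.

Here $\rho_g\le1$, with equality where $w_g<\hat\tau$. The second alternative of Lemma 2(c) is impossible, so $\mathcal B\le A(\hat\tau)\le4KR_0$.

Let $\bar y=\sup_g\mathbb Ey_g$. Then $V_{\mathcal Z}\le\bar y$, and Lemma 2(b) gives $\hat\tau^2\epsilon^2\le8\bar y$. For every $t$,
$$\mathbb Ey_g\le\mathbb E[w_g;w_g\le t]+\hat\tau\,\mathbb P(w_g>t),$$
so $\bar y\le L^2/\epsilon^2+\hat\tau L$. Hence
$$R_0^2\le18\epsilon^2\bar y\le18(L^2+R_0L),$$
which gives $R_0\le19L$. Lemma 3 completes the proof. ∎

### A.5. Proof of Corollary 3

The modulus is symmetric in its two losses, and $\Omega_W(0,\chi_\alpha)=\Omega_W(\chi_\alpha,\chi_1)$. By Theorems 1 and 2 and case 1 of Corollary 1, it suffices to prove $\Omega_W(\chi_\alpha,\chi_\beta)\asymp F_q(\alpha,\beta)$. By Lemma 1, rescaling $W$ changes the modulus by a bounded factor, so we take $\Gamma=1$.

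For $L>0$, put $s=L/(\alpha\beta)$, $t=L/\alpha^2$ and $G=\mathbb E[\min\{1,W/t\};W>s]$. For $a,b\in[0,1]$,
$$ab\le\frac{s\,ab}W+\frac{t\,a^2}{4W}+\min\{1,W/t\}\mathbf 1\{W>s\}.$$
By the Cauchy–Schwarz inequality, the modulus is at most $5L/4+G$.

Conversely, choose $H\subseteq\{W>s\}$ so that $a=\min\{1,W/t\}\mathbf 1_H$ has mean $L\wedge G$, and put $b=\mathbf 1_H$. Then $a^2/W\le\alpha^2a/L$. On $H$ we have $a\ge\alpha/\beta$, so $b^2/W\le\beta^2a/L$. The pair is feasible, and the modulus is at least $L\wedge G$.

Take $L=F_q(\alpha,\beta)$, so that $1\le s\le t$. Direct integration gives
$$G\asymp s^{1-q}/t\ \ (q>1),\qquad G=\frac{1+\log(t/s)}t\ \ (q=1),\qquad G\asymp t^{-q}\ \ (q<1).$$
In each case $G\asymp L$. ∎

### A.6. Proof of Proposition 1

Let $X$ be uniform on $[0,1]$ and let rewards be Bernoulli. Set $\hat e(\cdot,1)=\eta$, $\hat\mu(\cdot,1)=0$ and $\mu(\cdot,2)=\hat\mu(\cdot,2)=1/4$.

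In the first instance, take $e=\hat e$, $\mu(\cdot,1)=1/2$ and $g_0\equiv1$.

For the second kind, divide $[0,1]$ into $m$ equal blocks and each block into $1/\eta$ equal cells. Mark one cell in each block, uniformly and independently. On marked cells set $(e(\cdot,1),\mu(\cdot,1))=(1/2,1)$. Elsewhere set it to $(\eta/(2-2\eta),0)$. Take $g_0\equiv2$. The reward error vanishes off the marked cells, and $u(\cdot,2)\le\eta$ there. Since $\mathbb P(D=1)=\eta$, the conditions of case 2 hold.

Averaged over the marks, $(D,Y)$ given $X$ has the same law as in the first instance. The sample laws thus agree whenever no two covariates share a block, and they differ in total variation by at most $2N^2/m$.

Let $\bar\pi=\mathbb P_X(\hat g=1)$. The loss against $g_0$ is $(1-\bar\pi)/4$ in the first instance, and at least $\bar\pi/8-2/m$ in the second kind. Consider the event $\{\bar\pi\le1/2\}$ and its complement, and take $m$ large. ∎

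## B. Proofs of Auxiliary Lemmas

Lemmas 2 and 3 rest on the following inequality. The constant policies control its envelope, which is why no $\log N$ appears.

**Lemma 4.** Let $f^1,\dots,f^J$ be measurable functions of one observation with $|f^j|\le U$. Put $f_g=f^{g(X)}$ and $\sigma^2=\sup_g\mathbb Ef_g^2$. For each fold $i$ and each $x>0$, with probability at least $1-\exp(-x)$,
$$\sup_g|\mathbb P_if_g-\mathbb Ef_g|\le C\left(\sigma\sqrt{\frac{d+x}N}+U\,\frac{d+x}N\right).$$

### B.1. Proof of Lemma 1

Taking $t=0$ shows that $\nu/c$ has mass at most one. Complete it to a probability measure by adding an atom with $y=a=b=0$. Under this measure, $y$ is stochastically dominated by $cW$. A quantile coupling gives $y\le cW$ almost surely while preserving the law of $(y,a,b)$. Off the added atom,
$$\bar\phi(1/W,a/c)\le\bar\phi(c/y,a/c)\le\bar\phi(1/y,a),$$
and the same holds for $\psi$ and $b$. Thus $a/(c(1\vee\alpha))$ and $b/(c(1\vee\beta))$ are feasible in Definition 3. Their expected product is $\nu(ab)/(c^3(1\vee\alpha)(1\vee\beta))$. ∎

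### B.2. Proof of Lemma 2

Let $\tau^\circ$ be the smallest $\tau\in\mathcal T$ with $A(\tau)<K\tau\epsilon^2/2$, and put $\lambda=K\tau^\circ\epsilon^2$. Both are deterministic, and $\tau^\circ\ge2$.

*Concentration.* For each $k\in\mathcal T$ with $k\le\tau^\circ$, consider the three families
$$\mathbf 1\{\hat w_g\ge k\},\qquad kI_g\mathbf 1\{\hat w_g\ge k\},\qquad I_g\hat w_g\mathbf 1\{k\le\hat w_g<2k\}.$$
They take values in $[0,2k]$. Apply Lemma 4 to each with $x_k=\log(12\tau^\circ/(k\delta))$. The failure probabilities sum to at most $\delta/2$, and $(d+x_k)/N\le C\epsilon^2\sqrt{\tau^\circ/k}$.

A family at level $k$ whose means are at most $\bar m$ has $\sigma^2\le2k\bar m$. Its uniform deviation is therefore at most
$$C\Big(\sqrt{\bar m\,\tau^\circ\epsilon^2}+\tau^\circ\epsilon^2\Big)(k/\tau^\circ)^{1/4}.$$
The integrand of $B_\tau(s)$ is a sum of such families, at most one per level, each with means at most $B_\tau(s)$. The integrand of $A(s)$ is a single family. Summing the geometric series and taking $K$ large gives
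$$|\hat A(s)-A(s)|\le\frac{A(s)}2+\frac\lambda{16},\qquad |\hat B_\tau(s)-B_\tau(s)|\le\frac{B_\tau(s)}2+\frac\lambda{16}$$
for all $s\le\tau\le\tau^\circ$ in $\mathcal T$.

In particular $\hat A(\tau^\circ)<\lambda$, so $\hat\tau\le\tau^\circ$. For $s<\tau^\circ$ we have $A(s)\ge A(\tau^\circ/2)\ge\lambda/4$, and hence
$$\frac{A(s)}4\le\hat A(s)\le2A(s),\qquad |\hat B_\tau(s)-B_\tau(s)|\le\frac{B_\tau(s)}2+\frac{A(s)}4.\tag{9}$$

*Parts (a) and (b).* The level $\tau=\hat\tau/2$ passes. By (9),
$$A(\tau)\ge\hat\tau\epsilon^2/4,\qquad B_\tau(s)\le65A(s)\quad\text{for all }s\in\mathcal T\text{ with }s\le\tau.$$
For such an $s$, choose $g$ with $\mathbb P(\hat w_g\ge s)\ge A(s)/2$. Since $s\,\mathbb E[e_g;\hat w_g\ge s]\le65A(s)$, Markov's inequality gives $\mathbb P(\hat w_g\ge s,\ e_g>260/s)\le A(s)/4$. Therefore
$$A(s)\le4\,\mathbb P(w_g\ge s/260)\le4\,\mathbb P(W\ge s/260).$$
Taking $s=\tau$ proves (b).

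For $0\le t<\hat\tau$, let $s$ be the largest element of $\mathcal T$ not exceeding $t\vee1$. Then $t/2<s\le\tau$. For every $g$,
$$\nu_g(y_g>t)\le2B_\tau(s)\le130A(s)\le520\,\mathbb P(520W>t).$$
For $t\ge\hat\tau$ the left side is zero. This proves (a).

*Part (c).* If $\hat\tau=\tau^\circ$, the first alternative holds by definition. If $\hat\tau<\tau^\circ$ fails the first condition of Definition 4, the first alternative follows from (9).

Otherwise $\hat B_{\hat\tau}(s)>16\hat A(s)$ for some $s\le\hat\tau$, and (9) gives $B_{\hat\tau}(s)>\frac52A(s)$. Choose $g'$ with $\mathbb E[\rho_{g'};\hat w_{g'}\ge s]>\frac52A(s)$. Points with $\rho_{g'}\le2$ contribute at most $2A(s)$. Consequently
$$\hat\tau\,\mathbb E[e_{g'};\rho_{g'}>2]\ge\mathbb E[\rho_{g'};\rho_{g'}>2]>A(s)/2\ge A(\hat\tau)/2.\qquad∎$$

### B.3. Proof of Lemma 3

For every $S$, apply Lemma 4 with $x=\log(16N/\delta)$ to the integrands of $\hat T_S$ and $\hat V_S$. Also apply it with $x=\log(16/\delta)$ to $\hat\mu_g$ and to the two integrands for $S=\mathcal Z$. The total failure probability is at most $\delta/4+3\delta/16<\delta/2$.

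Write $m_S=\max S$. The two integrands are bounded by $2m_S$ and $4m_S^2$, and their second moments are at most $V_S$ and $4m_S^2V_S$. Hence
$$\|\hat T_S-T_S\|\le C\big(\epsilon_*V_S^{1/2}+\epsilon_*^2m_S\big),\qquad |\hat V_S-V_S|\le\tfrac12V_S+C\epsilon_*^2m_S^2.$$
For $S=\mathcal Z$, both inequalities also hold with $\epsilon$ in place of $\epsilon_*$. Taking $K$ large gives
$$\|\hat T_S-T_S\|\le\hat s(S)\le C\big(\epsilon_*V_S^{1/2}+\epsilon_*^2m_S\big),\qquad \|\hat T_{\mathcal Z}-T_{\mathcal Z}\|\le\hat s_0\le CR_0.$$

Fix $S$ and put $\beta=\sup_g\nu_g(v_g;z_g\notin S)$. Every $S'$ disjoint from $S$ has $\|T_{S'}\|\le\beta$. Thus
$$\mathrm{crit}(S_1)\le\mathrm{crit}(S)\le\hat s(S)+\beta.$$
Split $\mathcal Z$ into $S_1$, $S\setminus S_1$ and the rest. Since $\hat s$ is monotone under inclusion,
$$\begin{aligned}\|\hat T_{S_1}-T_{\mathcal Z}\|&\le\hat s(S_1)+\|\hat T_{S\setminus S_1}\|+\hat s(S\setminus S_1)+\beta\\&\le\mathrm{crit}(S_1)+2\hat s(S)+\beta\le CR(S).\end{aligned}$$

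If the inequality in Step 3 of Algorithm 1 holds, then also $\|\hat T_{S_1}-T_{\mathcal Z}\|\le3\hat s_0$. If it fails, then $\hat S=\mathcal Z$ and
$$\|\hat T_{\mathcal Z}-T_{\mathcal Z}\|\le\hat s_0<\|\hat T_{S_1}-T_{\mathcal Z}\|.$$
In both cases $\|\hat T_{\hat S}-T_{\mathcal Z}\|\le C\min\{R_0,R(S)\}$.

Finally, $\sup_g|\mathbb P_2\hat\mu_g-\mathbb E\hat\mu_g|\le C\epsilon$, and
$$\big|\mathbb E\hat\mu_g+T_{\mathcal Z}(g)-\Psi(g)\big|=\big|\mathbb E[(\rho_g-1)(\mu_g-\hat\mu_g)]\big|\le\mathcal B.\qquad∎$$

### B.4. Proof of Lemma 4

Every policy is a pointwise limit of policies with rational coefficients: lower the $j$th intercept by $j/l$, round all coefficients to precision $l^{-2}$, and let $l\to\infty$. The class is therefore pointwise measurable.

We may assume that $\sigma>0$. Let $F=\max_j|f^j|$. Because $\mathcal G$ contains the constant policies, $\sigma^2\le\mathbb EF^2\le J\sigma^2$.

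Put $n_0=J(p+1)$. Fix a finitely supported probability measure $Q$ with $QF^2>0$, and let $0<\theta\le1$. Suppose that $n$ of the functions $f_g$ are pairwise more than $\theta\|F\|_{Q,2}$ apart. Under the probability measure proportional to $F^2\,dQ$, the corresponding policies pairwise disagree with probability greater than $\theta^2/4$. By a union bound, some list of
$$m=\lceil4(2\log n+n_0)/\theta^2\rceil$$
points separates all pairs.

The labels on these points are determined by the signs of at most $mJ^2$ linear forms in $n_0$ parameters. By (S3), $n\le(8\mathrm e\,mJ^2/n_0)^{n_0}$, where $\mathrm e=\exp(1)$. With $\ell=(\log n)/n_0$, we have
$$m/n_0\le8(2\ell+1)/\theta^2\le32\exp(\ell/2)/\theta^2.$$
It follows that $\exp(\ell/2)\le256\,\mathrm eJ^2/\theta^2$, so $n\le(27J/\theta)^{4n_0}$. This also bounds the covering number. Now apply (S1), using $\|F\|_{P,2}/\sigma\le\sqrt J$, and then (S2). ∎

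## C. Supporting Results

In (S1) and (S2), $\mathcal F$ is a pointwise measurable class with envelope $F\le U$. We assume $\sup_fPf^2\le\sigma^2\le PF^2$ with $\sigma>0$, and put $Z=\sup_f|(P_N-P)f|$.

**(S1)** (Chernozhukov et al. 2014, Corollary 5.1.) Suppose that, for all finitely supported $Q$ and all $0<\theta\le1$, the $L^2(Q)$ covering number at radius $\theta\|F\|_{Q,2}$ is at most $(A_0/\theta)^{v_0}$, where $A_0\ge\mathrm e$ and $v_0\ge1$. With $H=v_0\log(A_0\|F\|_{P,2}/\sigma)$,
$$\mathbb EZ\le C\big(\sigma\sqrt{H/N}+UH/N\big).$$

**(S2)** (Talagrand's inequality; Bousquet 2002.) With probability at least $1-\exp(-x)$,
$$Z\le2\,\mathbb EZ+C\big(\sigma\sqrt{x/N}+Ux/N\big).$$

**(S3)** (Warren's bound; Goldberg and Jerrum 1995.) A collection of $l\ge n_0$ linear forms on $\mathbb R^{n_0}$ has at most $(8\mathrm e\,l/n_0)^{n_0}$ sign patterns in $\{-,0,+\}^l$.

**(S4)** (Donsker–Varadhan inequality.) For bounded measurable $f$,
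$$\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q\exp(f).$$

**(S5)** (Bretagnolle–Huber inequality; Tsybakov 2009, Lemma 2.6.) For every event $H$,
$$P(H)+Q(H^c)\ge\tfrac12\exp\big(-\mathrm{KL}(P\|Q)\big).$$
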